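\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Which structure can an error bound be aware of?\\
Coordinate-free bounds for linear classification with the zero-one loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider all risk bounds for linear classification that hold for every distribution, hold uniformly over classifiers, and do not depend on the choice of orthonormal coordinates. We show that, up to a change of sample size, they all certify the same geometric structure. This is a margin measured relative to the distances of the point and of the classifier from the span of a subsample. It controls the flipping probability of a sketch that keeps this span and randomly projects the rest.

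We give an explicit, dimension-free bound in terms of this margin. Take any other bound of the above kind that uses $N$ points at confidence $1-\delta$, and put $\nu=N+N^2/\log(1/\delta)$. Fix $\eta>0$ and a confidence level for our bound, and extend the sample to $O(\nu\log^2\nu)$ points. Then with probability at least $1-2\delta^{1-\eta}$ our bound exceeds the other by at most $\eta$, for all classifiers at once. For bounds with the usual confidence term $\sqrt{\log(1/\delta)/N}$, the sample needs to grow only by a polylogarithmic factor. In general the term $N^2/\log(1/\delta)$ cannot be avoided by any coordinate-free bound.
\end{abstract}

\section{Introduction}

Let $\D$ be an unknown distribution over $\R^d\times\{-1,1\}$, let $(x_1,y_1),(x_2,y_2),\dots$ be independent draws from it, and let $S_N$ denote the first $N$ of them. We write $z=yx$. The zero-one risk of the linear classifier $h\in\R^d$ is
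\[
\err_\D(h):=\Pr_{(x,y)\sim\D}[\ip hz\le 0].
\]
An intercept can be included by appending a constant feature.

When $d$ exceeds $N$, a small training error says nothing about this risk by itself. A useful bound must find some further structure in the pair $(S_N,h)$. Several such structures are known, including a large margin, a favourable margin distribution, a low-dimensional support, a decaying spectrum and a small number of support vectors. Kab\'an and Durrant \cite{KD17,KD20} proposed that benign structure should be discovered by one general principle, instead of being specified case by case. Their principle is to measure how often a random projection flips the predictions of $h$, and it yields sufficient conditions for generalization. It does not tell us whether something has been missed, and the same is true of every other upper bound.

We pursue two questions that this programme raises.
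\begin{itemize}
\item Is there a single bound that is aware of every structure that any coordinate-free bound can exploit? We construct the bound in Section \ref{sec:bound}. In Section \ref{sec:converse} we prove that it has this property, given a larger sample and an arbitrarily small additive slack. We also determine, up to logarithmic factors and for a fixed slack, how much larger the sample must be.
\item For a given distribution and classifier, how many points are needed before some coordinate-free bound can certify a small risk? Corollary \ref{cor:char} bounds this number from both sides in terms of one geometric parameter.
\end{itemize}
The definitions follow next, and all proofs are in Section \ref{sec:proofs}.

\subsection{Tools and definitions}

Logarithms are natural and $[n]=\{1,\dots,n\}$. We write $C$ for absolute constants and $C_\eta$ for constants depending only on $\eta$. None of them depends on $d$. We make the usual measurability assumptions.

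\subsubsection{Risk bounds}

\begin{definition}
A \emph{bound for sample size $N$} is a function $B(S_N,h)\ge0$. It is \emph{$\delta$-valid}, where $\delta\in(0,1)$, if for every $\D$
\[
\Pr\big[\,\err_\D(h)\le B(S_N,h)\ \text{ for all } h\in\R^d\,\big]\ge1-\delta .
\]
It is \emph{coordinate-free} if its value is unchanged when the same orthogonal matrix is applied to $h$ and to $x_1,\dots,x_N$.
\end{definition}

A bound may use auxiliary randomness independent of the sample. Probabilities then include this randomness, and invariance is required for each of its values.

A coordinate-free bound is thus any function of the labels and of the inner products among $h,x_1,\dots,x_N$. We assume no continuity, no computability and no particular method of proof. The definition covers VC bounds, Euclidean margin bounds, bounds based on the spectrum of the Gram matrix, and the dataspace bound of \cite[Theorem 3.1]{KD17}. It also covers bounds of this form for a single orthogonally equivariant algorithm such as the SVM, if we set $B=1$ at every other $h$.

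Some invariance is needed for our questions to have content. Otherwise every fixed $h_0$ has its own valid bound, namely the test-set bound at $h_0$ and $1$ elsewhere, and geometry plays no role.

\subsubsection{Flipping probability relative to a subspace}\label{sec:flip}

For a subspace $F\subseteq\R^d$, let $|v|_F$ denote the Euclidean distance from $v$ to $F$.

\begin{definition}
Let $k$ be a positive integer. A point $z$ is \emph{$(F,k)$-fragile} for $h$ if
\begin{equation}\label{eq:fragile}
\ip hz\le\frac{|h|_F\,|z|_F}{\sqrt k}.
\end{equation}
We write $\phi_{F,k}(h)$ for the probability of this event under $\D$.
\end{definition}

Every misclassified point is fragile. The set of fragile points shrinks as $F$ or $k$ grows.

To interpret the definition, let $P$ be the orthogonal projection onto $F^\perp$, and let $R$ be an $r\times d$ matrix with independent $\mathcal N(0,1/r)$ entries. Apply the sketch
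\begin{equation}\label{eq:sketch}
v\mapsto(v-Pv,\ RPv)
\end{equation}
to both $h$ and $z$. The inner product of the two sketches has mean $\ip hz$ and variance $(|h|_F^2|z|_F^2+\ip{Ph}{Pz}^2)/r$. For $r=k$, the right side of \eqref{eq:fragile} is therefore the standard deviation of the sketched score, up to a factor of $\sqrt2$. For any $r$, Chebyshev's inequality shows that a point which is not $(F,k)$-fragile has its sign flipped with probability at most $2k/r$. The case $F=\{0\}$ gives the flipping probability of Durrant and Kab\'an \cite{DK13}.

\subsubsection{Results used in the proofs}

Besides textbook facts, we use the following three results.

\begin{lemma}[Matrix Chernoff bound \cite{Tropp}]\label{lem:chernoff}
Let $X_1,\dots,X_t$ be independent positive semidefinite matrices of order at most $n$, with $\E X_s=\Id$ and $\|X_s\|\le\Lambda$. Then $\frac1t\sum_sX_s\succeq\frac12\Id$ with probability at least $1-n\exp(-t/(8\Lambda))$.
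\end{lemma}

\begin{lemma}[Gaussian matrices \cite{DS}]\label{lem:gauss}
Let $m\le n$ and $t>0$. With probability at least $1-2e^{-t^2/2}$, all singular values of an $m\times n$ standard Gaussian matrix are within $\sqrt m+t$ of $\sqrt n$.
\end{lemma}

\begin{lemma}[Identity testing \cite{DGPP}]\label{lem:test}
For every distribution $\pi_0$ on $n$ symbols there is a test that uses $C\epsilon^{-2}(\sqrt{n\log(1/\delta)}+\log(1/\delta))$ draws from an unknown $\pi$ and has the following property. With probability at least $1-\delta$, it accepts if $\pi=\pi_0$, and it rejects if the total variation distance between $\pi$ and $\pi_0$ is at least $\epsilon$.
\end{lemma}

\section{A risk bound from a subsample and a random projection}\label{sec:bound}

Take a sample $S_M$. For $I\subseteq[M]$, let $F_I=\mathrm{span}\{x_i:i\in I\}$, and let $\hat\phi_{I,k}(h)$ be the fraction of $z_1,\dots,z_M$ that are $(F_I,k)$-fragile for $h$. Define
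\[
\Delta_{I,k}:=\frac{(|I|+k)\log(3M)+\log(1/\delta)}{M}
\]
and
\begin{equation}\label{eq:star}
B^\star_\delta(S_M,h):=\min_{I\subseteq[M],\ k\ge1}
\Big\{\hat\phi_{I,k}(h)+12\sqrt{\hat\phi_{I,k}(h)\,\Delta_{I,k}}+16\,\Delta_{I,k}\Big\}.
\end{equation}

\begin{theorem}\label{thm:valid}
For every $M$, $d$ and $\delta\in(0,1)$, the bound $B^\star_\delta$ is $\delta$-valid and coordinate-free.
\end{theorem}

The first term in \eqref{eq:star} counts the points that are misclassified or in danger of flipping. The other two charge for the dimension $|I|+k$ of the sketch \eqref{eq:sketch}. Each pair $(I,k)$ gives a valid certificate, which can be computed from inner products by Gram--Schmidt orthogonalization.

The proof combines sample compression \cite{LW} with the PAC-Bayesian margin argument of \cite{LST,McA}. The span of a subsample has also been used as a feature map \cite{BBV}, and distances to a constrained span appear in leave-one-out bounds for the SVM \cite{VC}. Our main contribution is the converse in Section \ref{sec:converse}.

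\subsection{Examples of benign structure}

The population version of the complexity in \eqref{eq:star} is the following.

\begin{definition}
The \emph{sketch dimension} $\kappa_{\D,h}(\epsilon)$ is the least $k$ such that $\phi_{F,k}(h)\le\epsilon$ with probability at least $1/2$, where $F$ is the span of $k$ independent inputs drawn from $\D$.
\end{definition}

It is finite whenever $\epsilon>\err_\D(h)$. In the examples below, $e_0,e_1,\dots$ are orthonormal vectors.
\begin{itemize}
\item \emph{Margin.} With $I=\emptyset$, fragility means a cosine margin of at most $1/\sqrt k$, and \eqref{eq:star} is a margin distribution bound.
\item \emph{Low dimension.} If the data lie in an $s$-dimensional subspace, let $I$ index a basis of the sample and take $k=1$. Then $|z_i|_{F_I}=0$ for all $i$, so $\hat\phi$ is the training error and the complexity is at most $s+1$.
\item \emph{Few support vectors.} If $h$ is a linear combination of $s$ training points, let $I$ index them. Then $|h|_{F_I}=0$, with the same conclusion.
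\item \emph{A structure that plain flipping misses.} Let $z=e_0$ with probability $1/2$, and otherwise let $z=\gamma e_0+e_j$ with $j$ uniform on $[n]$. Let $h=e_0+\gamma e_{n+1}$, where $\gamma>0$. Half of the mass has cosine margin below $\gamma$, the data span $n+1$ dimensions, and $h$ is outside their span. Yet no point is $(F,2)$-fragile once $e_0\in F$. So $\kappa_{\D,h}(0)\le2$ for all $\gamma$ and $n$.
\item \emph{Sparsity alone is not enough.} Let $z$ be uniform on $e_1,\dots,e_n$ and let $h=n^{-1/2}\sum_je_j$. The support is $1$-sparse and has squared Gaussian width $O(\log n)$. However, for $k\le n/2$ every unseen point is fragile, so $\kappa_{\D,h}(\epsilon)>n/2$ for $\epsilon<1/2$.
\end{itemize}

\section{From arbitrary bounds back to geometry}\label{sec:converse}

\subsection{Rationale}

The luckiness framework \cite{SBWA} turns a chosen notion of benign structure into a bound, and PAC-MDL bounds \cite{BL} express many bounds in a common language. In both, the notion of structure is an input. The random projection approach \cite{KD17,KD20,KR24} detects structure without naming it in advance, and provides upper bounds.

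Optimality has usually been understood in the worst case over problems with given parameter values. For example, sharp results of this kind are now known for margins \cite{LS,HK}. They leave open whether a different kind of bound would do far better on the problem at hand. In the other direction, Nagarajan and Kolter \cite{NK}, Bartlett and Long \cite{BaL} and Gastpar et al.\ \cite{GNSW} give overparameterized problems on which broad families of bounds must be far from the true risk.

Since the true risk is out of reach, we compare with the best value that any coordinate-free bound returns on the same problem. The competitor may have been designed for that very problem, provided that it remains valid on all others.

\subsection{Main results}

Throughout this section,
\[
\nu:=N+\frac{N^2}{\log(1/\delta)} .
\]
Our main theorem says that a coordinate-free bound can be small only when few points are fragile.

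\begin{theorem}\label{thm:main}
Let $B$ be a $\delta$-valid, coordinate-free bound for sample size $N$, and let $\eta\in(0,1]$. There is an integer $k\le C(\nu+1/\eta)/\eta^2$, depending only on $N,\delta,\eta$, with the following property. For every $\D$ and every $M\ge k$, with probability at least $1-2\delta^{1-\eta}$ over $S_M$, every $h\in\R^d$ has a set $I\subseteq[M]$ with
\begin{equation}\label{eq:main}
|I|\le8k\log M\qquad\text{and}\qquad\hat\phi_{I,k}(h)\le B(S_N,h)+\eta .
\end{equation}
On the same event, for each $h$, the set formed by $[N]$ and $\lceil7k\log M\rceil$ independent uniform indices from $[M]\setminus[N]$ satisfies \eqref{eq:main} with probability at least $1-1/M$.
\end{theorem}

\begin{corollary}\label{cor:dom}
Let $B$ and $\eta$ be as in Theorem \ref{thm:main}, let $\delta'\in(0,1)$, and suppose that
\[
M\ge C\left(\frac{(\nu+1/\eta)\log^2(3M)}{\eta^4}+\frac{\log(1/\delta')}{\eta^2}\right).
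\]
Then for every $\D$, with probability at least $1-2\delta^{1-\eta}$,
\[
B^\star_{\delta'}(S_M,h)\le B(S_N,h)+\eta\qquad\text{for all }h\in\R^d .
\]
\end{corollary}

The bound $B^\star$ does not depend on $B$, and the coefficient of $B$ is one, so the comparison is informative on noisy problems too. It holds for all $h$ simultaneously, and hence for the output of any learning algorithm. By the last part of Theorem \ref{thm:main}, no search over subsets is needed. For a given $h$, one random $I$ achieves the comparison with high probability, in polynomial time.

Most bounds in use have the form $B_0(S_N,h)+a\sqrt{\log(2/\delta)/N}$ and are valid for every $\delta$. The dataspace bound of \cite{KD17} is an example. For such a bound, choose $\log(1/\delta)=\eta^2N$, so that $\nu=N(1+\eta^{-2})$. If it is coordinate-free, then with probability at least $1-2e^{-(1-\eta)\eta^2N}$,
\[
B^\star_{\delta'}(S_M,h)\le B_0(S_N,h)+(1+a)\eta+a/\sqrt N\qquad\text{for all }h,
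\]
where $M=O(N\log^2N)$ for fixed $\eta$ and $\delta'$.

We now turn to the second question. Say that $B$ \emph{certifies $\epsilon$ for $(\D,h)$} if $B(S_N,h)\le\epsilon$ with probability at least $3/4$. Here $h$ is fixed before the sample is drawn.

\begin{corollary}\label{cor:char}
Fix $\D$, $h$, $\epsilon\ge0$ and $\eta\in(0,1]$, and write $\kappa=\kappa_{\D,h}$.
\begin{enumerate}
\item[(i)] If $N\ge C_\eta\big(\kappa(\epsilon)\log(2\kappa(\epsilon))+\log(1/\delta)\big)$, then $B^\star_\delta$ certifies $\epsilon+\eta$ for $(\D,h)$ from $N$ points.
\item[(ii)] If $\delta\le1/400$ and some $\delta$-valid, coordinate-free bound certifies $\epsilon$ for $(\D,h)$ from $N$ points, then $\kappa(\epsilon+\eta)\le C_\eta\,\nu\log(2\nu)$.
\end{enumerate}
\end{corollary}

Ignore logarithmic factors and the slack $\eta$. At constant confidence, the smallest sample size that allows certification then lies between $\sqrt\kappa$ and $\kappa$. At confidence $1-e^{-cN}$, with $c>0$ a sufficiently small constant depending on $\eta$, it is of order $\kappa$ for every distribution and every classifier.

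Part (ii) is also a converse to the principle of \cite{KD17}. If $\phi_{F,k}(h)\le\epsilon+\eta$ and $r\ge2k/\eta$, then by Section \ref{sec:flip} the sketch of $h$ has expected risk at most $\epsilon+2\eta$ on the sketched data. So a classifier that can be certified from $N$ points survives, with probability at least $1/2$ over $F$, a sketch \eqref{eq:sketch} of dimension $C_\eta\nu\log(2\nu)$.

\subsection{Scope and relation to existing work}

\subsubsection{Bounds with assumptions, and bounds that use coordinates}

The proof of Theorem \ref{thm:main} uses the validity of $B$ only for uniform distributions on finite samples from $\D$. It therefore also applies to bounds that assume a condition on the support, such as bounded norms or separability, whenever $\D$ meets the condition. It does not apply to bounds that assume, for instance, Gaussian inputs.

A deterministic $\delta$-valid bound $B$ that does use coordinates is covered in a typical coordinate system. Let $\bar B(S,h)$ be the lower median of $B(US,Uh)$ over a Haar-distributed orthogonal matrix $U$. This is coordinate-free. For each $U$, the bound $B(US,U\,\cdot)$ fails with probability at most $\delta$. By Markov's inequality, with probability at least $1-2\delta$ it fails for fewer than half of the matrices $U$, and then $\err_\D\le\bar B(S,\cdot)$. So $\bar B$ is $2\delta$-valid and our results apply to it.

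\subsubsection{Connection with testable and relatively smart learning}

One step in our proof replaces $\D$ by the uniform distribution on a larger sample. This birthday argument is known. It appears in the lower bounds for testable learning of Rubinfeld and Vasilyan \cite{RV} and of Gollakota, Klivans and Kothari \cite{GKK}, and a related construction appears in \cite{BaL}. Dughmi and Pour \cite{DP} use it to compete with all certifiable semi-supervised guarantees at a quadratic cost in sample size. They also use uniformity testing to show that a nearly quadratic cost is necessary.

The characterizations in \cite{GKK,DP} concern a whole hypothesis class under a marginal distribution, and halfspaces shatter every linearly independent sample. Our results concern individual classifiers, and identify the geometry that separates them. The additional ingredient is a dichotomy, given in Lemmas \ref{lem:scale} and \ref{lem:flip}. Either few points are fragile relative to the span of a subsample, or a reflection that fixes the training set turns $h$ into a bad classifier on a set of held-out points. Rotation invariance has been used before to limit what learning algorithms can do; see for example \cite{WV}.

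\subsection{How large must the sample be?}

The term $N^2/\log(1/\delta)$ in Corollary \ref{cor:dom} is necessary, even if $B^\star$ is replaced by any other coordinate-free bound.

\begin{theorem}\label{thm:lower}
For every $\epsilon\in(0,1/4)$ there is $c>0$ such that the following holds whenever $1\le\log(1/\delta)\le cN$. There are a dimension $d$, a vector $h\in\R^d$ and a family of distributions $\D_\omega$ such that:
\begin{enumerate}
\item[(i)] for every $\omega$, some $\delta$-valid, coordinate-free bound certifies $\epsilon$ for $(\D_\omega,h)$ from $N$ points;
\item[(ii)] for every $M\le cN^2/\log(1/\delta)$ and every $\frac1{10}$-valid, coordinate-free bound $B^\circ$ for sample size $M$, there is an $\omega$ such that $B^\circ(S_M,h)>1/4$ with probability at least $3/4$ under $\D_\omega$.
\end{enumerate}
\end{theorem}

In this range $\nu$ is of order $N^2/\log(1/\delta)$. So for fixed small $\eta$, Corollary \ref{cor:dom} has the right dependence on both $N$ and $\delta$, up to the factor $\log^2M$.

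\section{Proofs of Main Results}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:valid}}

Invariance is clear. Put $\ell=\log(3M)$. Fix $I$, $k$ and $j\in[M]$, and put $\lambda=1/j$. Condition on the points indexed by $I$. The other $n=M-|I|$ points are independent draws from $\D$. Let $P$ be the projection onto $F_I^\perp$. For $v\in\R^d$, consider the sets
\[
A_{v,a,\rho}=\Big\{z:\ \ip az+\rho\Big(\ip v{Pz}-\frac{\|Pz\|}{2\sqrt k}\Big)\le0\Big\},\qquad a\in F_I,\ \rho\in\R .
\]
For fixed $v$ these are halfspaces in at most $|I|+1$ features. By Sauer's lemma they cut out at most $(3M)^{|I|+1}$ subsets of any $2n$ points. Let
\[
\Psi(v)=\sup_{a,\rho}\Big[(\lambda-\tfrac{\lambda^2}2)\,n\Pr[z\in A_{v,a,\rho}]-(\lambda+\tfrac{\lambda^2}2)\,\#\{i\notin I:z_i\in A_{v,a,\rho}\}\Big].
\]

Introduce a ghost sample, and let $X_i,X_i'$ indicate membership of the $i$-th real and ghost points in $A_{v,a,\rho}$. By Jensen's inequality and symmetrization with independent signs $\sigma_i$,
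\[
\E e^{\Psi(v)}\le\E\sup_{a,\rho}\exp\sum_{i\notin I}\Big[\lambda\sigma_i(X_i'-X_i)-\tfrac{\lambda^2}2(X_i'+X_i)\Big]\le(3M)^{|I|+1}.
\]
For the last step, bound the supremum by a sum over membership patterns. Each term has expectation at most one over the signs, because $(X_i'-X_i)^2\le X_i'+X_i$.

Let $r=8k\ell$ and $w=2^{-k}(2M)^{-|I|-1}$. These weights sum to at most one over all $(I,k,j)$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have, for all $(I,k,j)$,
\[
\log\E_{v\sim\mathcal N(0,\Id/r)}e^{\Psi(v)}\le(|I|+1)\ell+\log\frac1{w\delta}.
\]
If $\|e\|\le1$, the relative entropy of $\mathcal N(e,\Id/r)$ with respect to $\mathcal N(0,\Id/r)$ is at most $r/2=4k\ell$. The Donsker--Varadhan inequality then gives
\begin{equation}\label{eq:dv}
\E_{v\sim\mathcal N(e,\Id/r)}\Psi(v)\le\Gamma:=7k\ell+2|I|\ell+\log(1/\delta).
\end{equation}

Now write $h=a+\rho e$, where $a\in F_I$, $\rho=|h|_{F_I}$, $e\perp F_I$ and $\|e\|\le1$. Then $z\in A_{v,a,\rho}$ if and only if
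\[
\ip hz+\rho\ip{v-e}{Pz}\le\frac{\rho\|Pz\|}{2\sqrt k}.
\]
Draw $v\sim\mathcal N(e,\Id/r)$, and note that $e^{-r/(8k)}=1/(3M)$. By the Gaussian tail bound, a misclassified point lies in this set with probability at least $1-1/(3M)$, and a non-fragile point with probability at most $1/(3M)$. Both statements also hold when $\rho\|Pz\|=0$. Writing $\hat\phi=\hat\phi_{I,k}(h)$, we deduce from \eqref{eq:dv} that
\[
(\lambda-\tfrac{\lambda^2}2)\big(M\err_\D(h)-|I|-\tfrac13\big)\le(\lambda+\tfrac{\lambda^2}2)\big(M\hat\phi+\tfrac13\big)+\Gamma .
\]
We have $(1+\lambda/2)/(1-\lambda/2)\le1+2\lambda$ and $2\Gamma+|I|+\frac43\le16M\Delta_{I,k}$. Hence
\[
\err_\D(h)\le\hat\phi+2\hat\phi/j+16j\Delta_{I,k}.
\]
Choose $j=\max\{1,\lceil(\hat\phi/(8\Delta_{I,k}))^{1/2}\rceil\}$, which is at most $M$. The right side is then at most $\hat\phi+8\sqrt2\,(\hat\phi\Delta_{I,k})^{1/2}+16\Delta_{I,k}$. \hfill$\square$

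\subsection{Two geometric lemmas}

In this subsection $E$ is a Euclidean space, $g,q_1,\dots,q_n\in E$ and $\mu_1,\dots,\mu_n\in\R$ are arbitrary, and $K\ge1$. In the application, $g$ and $q_i$ are the components of $h$ and $z_i$ orthogonal to the training set, and $\mu_i=\ip h{z_i}$.

For a symmetric $Q$ with $0\preceq Q\preceq\Id$, write $\|v\|_Q=\|Q^{1/2}v\|$ and define
\begin{align*}
J&=\{i:\ \|g\|_Q\|q_i\|_Q>0\ \text{ and }\ \mu_i<\|g\|_Q\|q_i\|_Q/\sqrt K\},\\
Z&=\{i:\ \|g\|_Q\|q_i\|_Q=0\ \text{ and }\ \mu_i\le0\}.
\end{align*}
For $i\in J$, let $\xi_i$ be the unit vector $Q^{1/2}q_i/\|q_i\|_Q$.

The first lemma finds a $Q$ that spreads out the directions of the low-margin points, and that dominates the projection away from a small subsample. It is a regularized and capped version of the scalings of Tyler \cite{Tyler} and Forster \cite{Forster}, and is close to the leverage-reducing reweighting of Cohen et al.\ \cite{Cohen}. Here the caps depend on the margins and on $\|g\|_Q$.

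\begin{lemma}\label{lem:scale}
For every integer $t\ge1$ there is a $Q$ with $0\preceq Q\preceq\Id$ such that:
\begin{enumerate}
\item[(a)] $\sum_{i\in J}\xi_i\xi_i^T\preceq(n/K)\,\Id$;
\item[(b)] if $i_1,\dots,i_t$ are independent and uniform on $[n]$, and $P$ is the projection onto the orthogonal complement of $q_{i_1},\dots,q_{i_t}$, then $P\preceq2Q$ with probability at least $1-ne^{-t/(16K)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $g=0$, take $Q=\Id$. Otherwise fix $\zeta>0$. For $b\in[0,K/\zeta^2]^n$, let
\[
Q(b)=\Big(\Id+\frac1n\sum_ib_iq_iq_i^T\Big)^{-1},\qquad
\sigma_i(b)=\max\Big\{\|q_i\|_{Q(b)},\ \frac{\sqrt K\,\mu_i}{\|g\|_{Q(b)}},\ \zeta\Big\}.
\]
The map $b\mapsto(K/\sigma_i(b)^2)_{i\le n}$ sends the cube continuously into itself. By Brouwer's theorem it has a fixed point $b$. Put $Q_\zeta=Q(b)$ and $\psi_i=\sqrt{b_i}\,Q_\zeta^{1/2}q_i$. Then
\begin{equation}\label{eq:iso}
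\|\psi_i\|^2\le K\qquad\text{and}\qquad Q_\zeta+\frac1n\sum_i\psi_i\psi_i^T=\Id .
\end{equation}

The matrices $X_s=Q_\zeta+\psi_{i_s}\psi_{i_s}^T$ have mean $\Id$ and norm at most $2K$. They act as the identity on the orthogonal complement of $\mathrm{span}(q_1,\dots,q_n)$, so we may apply Lemma \ref{lem:chernoff} on this span. With probability at least $1-ne^{-t/(16K)}$ we get $\frac1t\sum_sX_s\succeq\frac12\Id$, that is,
\[
\Id+H\succeq\tfrac12Q_\zeta^{-1},\qquad\text{where } H=\frac1t\sum_sb_{i_s}q_{i_s}q_{i_s}^T .
\]
Since $HP=0$, this gives $P\preceq(\Id+H)^{-1}\preceq2Q_\zeta$.

Let $\zeta\to0$ along a sequence on which $Q_\zeta$ converges to some $Q$, and on which the set of tuples $(i_1,\dots,i_t)$ with $P\preceq2Q_\zeta$ is constant. Such a sequence exists by compactness and because there are finitely many tuples. Then (b) holds for $Q$.

If $i\in J$, the strict inequalities defining $J$ show that $\sigma_i=\|q_i\|_{Q_\zeta}$ for all small $\zeta$ in the sequence. Hence $\psi_i\to\sqrt K\,\xi_i$, and (a) follows from \eqref{eq:iso}.
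\end{proof}

The second lemma shows that one norm-preserving change of $g$ misclassifies nearly all the low-margin points of a random subset.

\begin{lemma}\label{lem:flip}
Let $Q$ satisfy (a), and let $p=|J\cup Z|/n$. Let $T$ be a uniformly random $m$-element subset of $[n]$, where $1\le m\le\min\{n,K\}$. With probability greater than $1/2$ there is a $u\in E$ with $\|g+u\|=\|g\|$ and
\[
\frac1m\,\#\{i\in T:\mu_i+\ip u{q_i}\le0\}\ \ge\ p-\frac{800\,m}K-\frac3{\sqrt m}.
\]
\end{lemma}

\begin{proof}
The size of $T\cap(J\cup Z)$ has mean $mp$ and variance at most $m$. It is therefore at least $mp-3\sqrt m$, except with probability $1/9$. If $J$ is empty, $u=0$ now suffices. So assume that $J\ne\emptyset$, and put
\[
\theta=m/K,\qquad\rho=\|g\|_Q>0,\qquad e=Q^{1/2}g/\rho,\qquad s=\sum_{i\in T\cap J}\xi_i .
\]
Note that $\|e\|=1$. Call $i\in T\cap J$ \emph{bad} if at least one of the following holds:
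\begin{equation}\label{eq:bad}
|\ip{s-\xi_i}{\xi_i}|>\tfrac14,\qquad\|s\|^2\ip e{\xi_i}^2>\tfrac1{32},\qquad4\|s\|^2>K .
\end{equation}

\emph{Step 1: a vector $u$ that works for every $i\in T\cap(J\cup Z)$ that is not bad.}
If $4\|s\|^2>K$, all of $T\cap J$ is bad and we take $u=0$. Otherwise $v=2s/\sqrt K$ has norm at most one. Write $v=v'+\alpha e$ with $v'\perp e$, and set
\[
u_\tau=-\rho\,Q^{1/2}(v'+\tau e).
\]
Then
\[
\|g+u_\tau\|^2-\|g\|^2=\rho^2\big(\|Q^{1/2}(v'+\tau e)\|^2-2\tau\big).
\]
This is nonnegative at $\tau=0$. At $\tau=\|v'\|$ it is at most $\rho^2(2\|v'\|^2-2\|v'\|)\le0$. So it vanishes at some $\tau\in[0,\|v'\|]$, and we take $u=u_\tau$. For this $\tau$ we have $|\tau-\alpha|\le\|v'\|+|\alpha|\le\sqrt2\|v\|$.

If $i\in Z$, then $Q^{1/2}q_i=0$, so $\mu_i+\ip u{q_i}=\mu_i\le0$. If $i\in T\cap J$ is not bad, then
\[
\sqrt K\,\ip{v'+\tau e}{\xi_i}\ \ge\ 2+2\ip{s-\xi_i}{\xi_i}-2\sqrt2\,\|s\|\,|\ip e{\xi_i}|\ \ge\ 1 .
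\]
Hence $\ip u{q_i}\le-\rho\|q_i\|_Q/\sqrt K<-\mu_i$, as required.

\emph{Step 2: few indices are bad.}
Let $\E_i$ denote expectation given $i\in T$. Under this conditioning, another index belongs to $T$ with probability $\pi_1\le m/n$, and two other indices both do with probability $\pi_2\le(m/n)^2$. For any vectors $c_j$ indexed by $J\setminus\{i\}$,
\begin{equation}\label{eq:second}
\E_i\Big\|\sum_{j\in T\cap J,\,j\ne i}c_j\Big\|^2=(\pi_1-\pi_2)\sum_j\|c_j\|^2+\pi_2\Big\|\sum_jc_j\Big\|^2
\le\frac mn\sum_j\|c_j\|^2+\frac{m^2}{n^2}\Big\|\sum_jc_j\Big\|^2 .
\end{equation}
Let $G$ be the Gram matrix of $(\xi_i)_{i\in J}$. It has unit diagonal, and $0\preceq G\preceq(n/K)\Id$ by (a). In particular $n/K\ge1$, $\|G-\Id\|\le n/K$ and $\mathrm{tr}\,G^2\le n^2/K$. Let $\mathbf 1$ be the all-ones vector. Applying \eqref{eq:second} with $c_j=\ip{\xi_j}{\xi_i}$, and then with $c_j=\xi_j$, gives
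\begin{align*}
\sum_{i\in J}\E_i\ip{s-\xi_i}{\xi_i}^2&\le\frac mn\,\mathrm{tr}\,G^2+\frac{m^2}{n^2}\|(G-\Id)\mathbf 1\|^2\le(\theta+\theta^2)n\le2\theta n,\\
\E_i\|s-\xi_i\|^2&\le m+\frac{m^2}{n^2}\cdot\frac nK\cdot n\le2m .
\end{align*}
Thus $\E_i\|s\|^2\le6m$. Also $\sum_{i\in J}\ip e{\xi_i}^2\le n/K$ by (a). Applying Markov's inequality to each condition in \eqref{eq:bad}, we find that the expected number of bad indices is at most
\[
\frac mn\Big(16\cdot2\theta n+32\cdot6m\cdot\frac nK+\frac{4\cdot6m}K\,n\Big)=248\,\theta m .
\]
So there are at most $744\,\theta m$ bad indices, except with probability $1/3$. Since $\frac13+\frac19<\frac12$, the lemma follows.
\end{proof}

\subsection{Proofs of the converse results}

\subsubsection{Proof of Theorem \ref{thm:main}}

Set
\begin{equation}\label{eq:params}
m=\Big\lceil\frac{144(\nu+1/\eta)}\eta\Big\rceil,\qquad K=\Big\lceil\frac{3200\,m}\eta\Big\rceil,\qquad k=5K,\qquad t=\lceil7k\log M\rceil .
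\end{equation}
Let $n=M-N$. Since $M\ge k$, we have $n\ge m$.

\emph{Step 1: $B$ is correct on at least half of the held-out sets.}
For an $m$-element set $T\subseteq[M]\setminus[N]$, let $\D_T$ be the uniform distribution on the $N+m$ examples indexed by $[N]\cup T$, counted with multiplicity. Call $T$ \emph{good} if
\[
\err_{\D_T}(h')\le B(S_N,h')\qquad\text{for all }h'\in\R^d .
\]
Fix $T$, and draw $N$ indices uniformly from $[N]\cup T$ with replacement. Given the examples, this produces an i.i.d.\ sample from $\D_T$, on which $B$ fails with probability at most $\delta$. The indices are distinct with probability
\[
\prod_{i=0}^{N-1}\Big(1-\frac i{N+m}\Big)\ge\exp\Big(-\frac{N^2}{2m}\Big)\ge\delta^\eta .
\]
Conditionally on their being distinct, exchangeability shows that the drawn sample and $\D_T$ have the same joint law as $S_N$ and $\D_T$. So $T$ fails to be good with probability at most $\delta^{1-\eta}$. By Markov's inequality, with probability at least $1-2\delta^{1-\eta}$, at least half of all the sets $T$ are good. This event does not involve $h$, and we assume it from now on.

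\emph{Step 2: a reflection that $B$ cannot see.}
Fix any $h$. Let $E=F_{[N]}^\perp$. Let $g$ and $q_i$ be the projections of $h$ and $z_i$ onto $E$, and let $\mu_i=\ip h{z_i}$, where $i$ ranges over the $n$ indices in $[M]\setminus[N]$. Take $Q$ from Lemma \ref{lem:scale}, and let $p=|J\cup Z|/n$.

The conclusion of Lemma \ref{lem:flip} holds for more than half of the sets $T$, and hence for a good one. Fix this $T$ and its vector $u$. Since $u\in E$, we have $\|h+u\|=\|h\|$. So either $u=0$, or the reflection in $u^\perp$ maps $h$ to $h+u$ and fixes $x_1,\dots,x_N$. In both cases $B(S_N,h)=B(S_N,h+u)$.

We have $\ip{h+u}{z_i}=\mu_i+\ip u{q_i}$, and $800m/K+3/\sqrt m\le\eta/2$ by \eqref{eq:params}. Therefore
\begin{equation}\label{eq:p}
B(S_N,h)\ge\err_{\D_T}(h+u)\ge p-\frac\eta2-\frac Nm\ge p-\frac{3\eta}4 .
\end{equation}

\emph{Step 3: the fragile points lie in $J\cup Z$.}
Let $I$ consist of $[N]$ and $t$ independent uniform indices from $[M]\setminus[N]$. Then $|I|\le N+t\le8k\log M$. By Lemma \ref{lem:scale}(b), with probability at least $1-ne^{-t/(16K)}\ge1-1/M$,
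\[
|h|_{F_I}\,|z_i|_{F_I}\le2\,\|g\|_Q\|q_i\|_Q\qquad\text{for all }i>N .
\]
If such a point $z_i$ is $(F_I,k)$-fragile, then $\mu_i\le\frac2{\sqrt5}\|g\|_Q\|q_i\|_Q/\sqrt K$. As $2/\sqrt5<1$, this places $i$ in $J\cup Z$. Hence $\hat\phi_{I,k}(h)\le p+N/M\le p+\eta/4$. Together with \eqref{eq:p}, this proves \eqref{eq:main}. \hfill$\square$

\subsubsection{Proof of Corollary \ref{cor:dom}}

Apply Theorem \ref{thm:main} with $\eta/2$ in place of $\eta$. If $C$ is large enough, then $M\ge k$, and the set $I$ in \eqref{eq:main} satisfies
\[
\Delta_{I,k}\le\frac{9k\log^2(3M)+\log(1/\delta')}M\le\frac{\eta^2}{56^2}.
\]
The last two terms in \eqref{eq:star} then sum to at most $28\sqrt{\Delta_{I,k}}\le\eta/2$. \hfill$\square$

\subsubsection{Proof of Corollary \ref{cor:char}}

Suppose that $I$ is independent of a sample $S_M$ and that $|I|\le\eta M/4$. Given $I$ and the points it indexes, the other points are i.i.d., and there are at least $M/2$ of them. The fraction of them that are fragile differs from $\hat\phi_{I,k}(h)$ by at most $|I|/M$. By Chebyshev's inequality,
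\begin{equation}\label{eq:cheb}
\Pr\big[\,|\hat\phi_{I,k}(h)-\phi_{F_I,k}(h)|>\eta/2\,\big]\le\frac8{\eta^2M}.
\end{equation}

(i) Take $M=N$, $k=\kappa(\epsilon)$ and $I=[3k]$. This set contains three independent blocks of size $k$, so $\phi_{F_I,k}(h)\le\epsilon$ with probability at least $7/8$. If $C_\eta$ is large enough, then $|I|\le\eta N/4$, the right side of \eqref{eq:cheb} is at most $1/8$, and $\Delta_{I,k}\le\eta^2/56^2$. So $B^\star_\delta(S_N,h)\le\epsilon+\eta$ with probability at least $3/4$.

(ii) Apply Theorem \ref{thm:main} with $\eta/2$, with $M=k^2$, and with the random set $I$, which is independent of the sample. By \eqref{eq:params}, $k\ge10^7/\eta^3$. Hence $|I|\le16k\log k\le\eta M/4$ and $1/M+8/(\eta^2M)\le1/10$. Also $2\delta^{1-\eta/2}\le2\sqrt\delta\le1/10$. By \eqref{eq:main} and \eqref{eq:cheb}, we have $\phi_{F_I,k}(h)\le\epsilon+\eta$ with probability at least $\frac34-\frac15>\frac12$.

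The space $F_I$ is spanned by at most $k'=\lceil16k\log k\rceil$ independent inputs, and $\phi_{F,k}$ does not increase when $F$ or $k$ grows. So $\kappa(\epsilon+\eta)\le k'\le C_\eta\nu\log(2\nu)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lower}}

Put $L=\log(1/\delta)$, $b=\sqrt{72/\epsilon}$ and $n=\lfloor c_1N^2/L\rfloor$. We first choose $c_1$ small in terms of $\epsilon$, and then $c$ small in terms of $\epsilon$ and $c_1$. Since $N^2/L\ge1/c^2$, decreasing $c$ makes $n$ large and $M/n$ small. We write $o(1)$ for quantities that tend to zero with $c$, uniformly in $N$, $\delta$ and $M$.

Work in $\R^{n+2}=\R e_0\oplus\R^n\oplus\R e_*$, and let $h=e_0+e_*$. Fix distinct numbers $b_1,\dots,b_n\in[b,2b]$. For an $n\times n$ matrix $\omega$ with rows $\omega_j$, define $\D_\omega$ as follows. The label $y$ is a uniform sign, and $x=yz$ with $z$ independent of $y$ and
\[
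z=e_0\ \text{ with probability }\tfrac14,\qquad z=b_je_0+\omega_j\ \text{ with probability }\tfrac3{4n}\quad(j\in[n]).
\]
The family in the theorem consists of those $\omega$ with operator norm at most $3\sqrt n$. A bound that knows $\omega$ can recognize each point by its tag $b_j$ and check all pairwise inner products. A bound that does not know $\omega$ cannot exclude a hidden direction along which the rows are large.

\subsubsection{Proof of (i)}

\emph{The bound.} Take three disjoint blocks of $N_1=\lfloor N/3\rfloor$ points. Let $a$ be the first vector $z_i$ of norm one in the first block; if there is none, return $1$. Put $q(z)=z-\ip aza$. A point $z$ has \emph{type} $0$ if $z=a$, type $j\in[n]$ if $\ip az=b_j$ and $\|q(z)\|\le3\sqrt n$, and type $n+1$ otherwise. Two points of types $j,j'\in[n]$ \emph{clash} if $\ip{q(z)}{q(z')}\ne\ip{\omega_j}{\omega_{j'}}$.

Let $\pi_0$ give mass $\frac14$ to type $0$ and $\frac3{4n}$ to each type in $[n]$. The sample \emph{passes} if both of the following hold:
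\begin{itemize}
\item the test of Lemma \ref{lem:test} for $\pi_0$, with distance $\epsilon/4$ and failure probability $\delta/3$, accepts the types of the second block;
\item no point of the second block clashes with a point of the third.
\end{itemize}
For small $c_1$ and $c$, the second block is large enough for the test. The bound returns $\epsilon$ at a classifier $h'$ if the sample passes, $\ip{h'}a=1$ and $\|h'\|^2=2$. Otherwise it returns $1$.

This bound is coordinate-free. Under $\D_\omega$, we have $a=e_0$ with probability $1-o(1)$, and then the types have law $\pi_0$ and there are no clashes. As $\delta/3<1/8$, the bound certifies $\epsilon$ for $(\D_\omega,h)$.

\emph{Validity.} Let $\D$ be arbitrary, and condition on $a$. The bound can be wrong only if the sample passes and there is a unit vector $u\perp a$ with $\err_\D(a+u)>\epsilon$. Fix such a $u$. We show that the sample passes with probability at most $\delta$. This is clear if the law $\pi$ of the type is at distance at least $\epsilon/4$ from $\pi_0$, so suppose that it is closer.

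Restrict the law of $z$ to the points misclassified by $a+u$, and multiply it on each type $j$ by $\min\{1,\pi_0(j)/\pi(j)\}$. Call the resulting measure $\lambda$. It is dominated by the law of $z$ and has total mass at least $3\epsilon/4$. It is supported on the types in $[n]$ and gives each of them mass at most $1/n$. Moreover $\ip u{q(z)}\le-b$ for $\lambda$-almost every $z$.

Let $W$ be a set with $w=\lambda(W)\ge\epsilon/4$, and let $w_j$ be the mass of type $j$ in $W$. Then
\[
\Big\|\int_Wq\,d\lambda\Big\|^2\ge b^2w^2\ge18w,\qquad\Big\|\sum_jw_j\omega_j\Big\|^2\le9n\sum_jw_j^2\le9w .
\]
The difference of the two squared norms is the integral over $W\times W$ of $\ip{q(z)}{q(z')}-\ip{\omega_j}{\omega_{j'}}$. The integrand vanishes on pairs that do not clash, and is at most $18n$ on pairs that do. So the clashing pairs in $W\times W$ have $(\lambda\times\lambda)$-measure at least $w/(2n)$. Consequently, for any set $V$, the points of $V$ that clash with less than $1/(2n)$ of $\lambda$-mass in $V$ have $\lambda$-mass below $\epsilon/4$.

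We now expose the second block one point at a time, in the manner of Kleitman and Winston \cite{KW}. Call a point \emph{excluded} if it clashes with an exposed point, and let $V$ be the set of points not yet excluded. While the excluded $\lambda$-mass is below $\epsilon/4$, we have $\lambda(V)\ge\epsilon/2$. By the previous paragraph, the next point then excludes a further mass of at least $1/(2n)$ with conditional probability at least $\epsilon/4$. By the Chernoff bound, except with probability $e^{-\epsilon N_1/32}$, the final excluded mass is at least
\[
\chi=\min\Big\{\frac\epsilon4,\ \frac{\epsilon N_1}{16n}\Big\}.
\]
The third block then avoids the excluded set with probability at most $e^{-\chi N_1}$. Since $n\le c_1N^2/L$ and $L\le cN$, both exponentials are at most $e^{-2L}\le\delta/2$ for small $c_1$ and $c$. This proves (i).

\subsubsection{Proof of (ii)}

Let $\beta=4b+6$, and let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\R^n$. We compare two models for $\omega$. In the \emph{null model}, $\omega_j=g_j$. In the \emph{spiked model}, $\omega_j=g_j+\beta s_jv$, where the $s_j$ are uniform signs and $v$ is uniform on $\{\pm n^{-1/2}\}^n$, all independent. In both models, $S_M$ is then drawn from $\D_\omega$.

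\emph{The two models give almost the same sample.} Condition on the labels and on which points are drawn. The sample then reveals at most $M$ rows of $\omega$. Given $v$, the likelihood ratio of one row $\omega_j$ is $e^{-\beta^2/2}\cosh(\beta\ip v{\omega_j})$. Let $v'$ be an independent copy of $v$. Under the null model, the second moment of the full likelihood ratio is at most
\[
\E\cosh^M\big(\beta^2\ip v{v'}\big)\le\E\exp\big(M\beta^4\ip v{v'}^2/2\big)\le(1-M\beta^4/n)^{-1/2}=1+o(1).
\]
Here we used that $\ip v{v'}$ is subgaussian with variance parameter $1/n$. So the two laws of $S_M$ are at total variation distance $o(1)$.

\emph{In the spiked model, $h$ has a bad reflection.} Let $\Omega$ be the matrix of the distinct revealed rows, and let $W\subseteq\R^n$ be their span. We have $\Omega\Omega^T\succeq\Omega(\Id-vv^T)\Omega^T$, and the latter is the Gram matrix of at most $M$ standard Gaussian vectors in dimension $n-1$. By Lemma \ref{lem:gauss}, $\Omega\Omega^T\succeq(n/4)\Id$ with probability $1-o(1)$. The projection of $v$ onto $W$ then has squared norm at most $4\|\Omega v\|^2/n$. Since $\E\|\Omega v\|^2\le M(1+\beta^2)$, this is at most $3/4$ with probability $1-o(1)$.

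On this event, let $u$ be the normalized component of $v$ orthogonal to $W$, so that $\ip uv\ge1/2$. Put $h'=e_0+u$. The reflection that exchanges $e_*$ and $u$ fixes the sample and maps $h$ to $h'$. Hence $B^\circ(S_M,h)=B^\circ(S_M,h')$.

For an unrevealed row $j$, the pair $(g_j,s_j)$ is independent of $(u,v)$. If $s_j=-1$ and $\ip u{g_j}\le3$, then
\[
\ip{h'}{b_je_0+\omega_j}\le2b+3-\beta/2=0 .
\]
Given $(u,v)$, these events are independent and each has probability greater than $0.49$. So with probability $1-o(1)$ we have $\err_{\D_\omega}(h')\ge\frac34\cdot0.45>\frac14$.

The bound $B^\circ$ is valid for every $\D_\omega$, whatever the norm of $\omega$. Therefore $B^\circ(S_M,h)>1/4$ with probability at least $0.9-o(1)$ in the spiked model, and hence also in the null model. In the null model, $\|\omega\|\le3\sqrt n$ with probability $1-o(1)$, by Lemma \ref{lem:gauss}. Averaging over $\omega$ gives a member of the family that satisfies (ii). \hfill$\square$

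\section{Conclusions}

Random projection becomes a complete way of detecting benign geometry once the span of a subsample is exempted from it. Completeness here is relative to bounds that are distribution-free, uniform over classifiers and coordinate-free. Whatever such a bound certifies from $N$ points, the explicit bound \eqref{eq:star} certifies to within any fixed additive slack from about $N+N^2/\log(1/\delta)$ points, up to logarithmic factors. No coordinate-free bound can avoid the second term. A substantially different explanation of generalization for linear classifiers must therefore use preferred coordinates, or assumptions on the distribution that go beyond its support.

We have not optimized the powers of $1/\eta$, so our comparison does not transfer fast rates of convergence. Finding the exact dependence on $\eta$ remains open. It would also be interesting to find the analogue of \eqref{eq:star} for bounds that are invariant only under permutations of the coordinates, which is the natural symmetry for voting classifiers.

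\begin{thebibliography}{99}\small
\bibitem{BBV} M.-F. Balcan, A. Blum and S. Vempala. Kernels as features: on kernels, margins, and low-dimensional mappings. \emph{Machine Learning} 65, 2006.
\bibitem{BaL} P. Bartlett and P. Long. Failures of model-dependent generalization bounds for least-norm interpolation. \emph{JMLR} 22, 2021.
\bibitem{BL} A. Blum and J. Langford. PAC-MDL bounds. \emph{COLT}, 2003.
\bibitem{Cohen} M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem{DS} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 2001.
\bibitem{DGPP} I. Diakonikolas, T. Gouleakis, J. Peebles and E. Price. Sample-optimal identity testing with high probability. \emph{ICALP}, 2018.
\bibitem{DP} S. Dughmi and A. F. Pour. Relatively smart: a new approach for instance-optimal learning. arXiv:2603.01346, 2026.
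\bibitem{DK13} R. J. Durrant and A. Kab\'an. Sharp generalization error bounds for randomly-projected classifiers. \emph{ICML}, 2013.
\bibitem{Forster} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{JCSS} 65, 2002.
\bibitem{GNSW} M. Gastpar, I. Nachum, J. Shafer and T. Weinberger. Fantastic generalization measures are nowhere to be found. arXiv:2309.13658, 2023.
\bibitem{GKK} A. Gollakota, A. Klivans and P. Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. \emph{STOC}, 2023.
\bibitem{HK} S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.
\bibitem{KD17} A. Kab\'an and R. J. Durrant. Structure-aware error bounds for linear classification with the zero-one loss. arXiv preprint, 2017.
\bibitem{KD20} A. Kab\'an and R. J. Durrant. Structure from randomness in halfspace learning with the zero-one loss. \emph{JAIR} 69, 2020.
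\bibitem{KR24} A. Kab\'an and H. Reeve. Structure discovery in PAC-learning by random projections. \emph{Machine Learning}, 2024.
\bibitem{KW} D. Kleitman and K. Winston. On the number of graphs without 4-cycles. \emph{Discrete Mathematics} 41, 1982.
\bibitem{LST} J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. \emph{NIPS}, 2002.
\bibitem{LS} K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.
\bibitem{LW} N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, UC Santa Cruz, 1986.
\bibitem{McA} D. McAllester. Simplified PAC-Bayesian margin bounds. \emph{COLT}, 2003.
\bibitem{NK} V. Nagarajan and J. Z. Kolter. Uniform convergence may be unable to explain generalization in deep learning. \emph{NeurIPS}, 2019.
\bibitem{RV} R. Rubinfeld and A. Vasilyan. Testing distributional assumptions of learning algorithms. \emph{STOC}, 2023.
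\bibitem{SBWA} J. Shawe-Taylor, P. Bartlett, R. Williamson and M. Anthony. Structural risk minimization over data-dependent hierarchies. \emph{IEEE Trans. Inform. Theory} 44, 1998.
\bibitem{Tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{Tyler} D. Tyler. A distribution-free M-estimator of multivariate scatter. \emph{Ann. Statist.} 15, 1987.
\bibitem{VC} V. Vapnik and O. Chapelle. Bounds on error expectation for support vector machines. \emph{Neural Computation} 12, 2000.
\bibitem{WV} M. Warmuth and S. V. N. Vishwanathan. Leaving the span. \emph{COLT}, 2005.
\end{thebibliography}

\end{document}
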